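# Lower Bounds for Recovering the Largest Entries of a Signal, Attained by Homotopy Proximal Mapping at Polynomial Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

The homotopy proximal mapping (HPM) algorithm of Yang, Zhang, Jin, Zhu and Zhou estimates $x^s$, the $s$ largest entries of a fixed signal $x\in\mathbb R^d$, with error controlled by $\|x-x^s\|_2$. We study what is lost when the tail $x-x^s$ may depend on the $n\times d$ measurement matrix.

Suppose the error is at most $A\|x-x^s\|_2+\eta\|x-x^s\|_1$, where $A\ge1$ and both $s$ and $R=d/(nA^2)$ exceed an absolute constant. We prove that every matrix and decoder has $\eta\gtrsim\sqrt{\ln\min(s,R)/n}$. This holds even if the support of $x^s$ is fixed in advance and revealed to the decoder. When $s\ge R^{\Omega(1)}$ and $n\gtrsim s\ln(ed/s)$, HPM with a Gaussian matrix attains the bound up to constant factors. For much smaller $s$, a fixed known support and $d$ polynomial in $n$, we construct matrices that beat Gaussian ones.

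We also prove that HPM converges linearly on sparse signals whenever $\delta_{2s}<1/\sqrt2$. An example shows that no regularization schedule raises this constant for large $s$.

## 1 Introduction

In compressive sensing one estimates a signal $x_*\in\mathbb R^d$ from $y=Ux_*+e$, where $U\in\mathbb R^{n\times d}$ and $e$ is noise. Yang et al. (2014) proposed the HPM iteration

$$x_1=0,\qquad x_{t+1}=\mathrm{soft}_{\lambda_t}\big(x_t-U^\top(Ux_t-y)\big),\tag{1}$$

where $\mathrm{soft}_\lambda(a)=\mathrm{sign}(a)(|a|-\lambda)_+$ acts entrywise and $\lambda_t$ decreases. They proved linear convergence for $s$-sparse signals when the restricted isometry (RIP) constants satisfy $\delta_s+\sqrt2\delta_{2s}+\delta_{3s}<1$.

Let $x^s$ keep the $s$ largest entries of $x$ in magnitude. For one fixed signal $x$, a sub-gaussian matrix with $n\gtrsim s\ln(d/s)$ rows and no noise, they also obtained, with high probability,

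$$\|\bar x-x^s\|_2\lesssim\|(x-x^s)^s\|_2+\sqrt{\frac{s\ln(d/s)}{n}}\,\|x-x^s\|_2.\tag{2}$$

They contrast (2) with guarantees for all signals, which contain the term $\|x-x^s\|_1/\sqrt s$. To measure how much of that term is unavoidable, we consider decoders $\mathcal D$ satisfying

$$\|\mathcal D(Ux)-x^s\|_2\le A\|x-x^s\|_2+\eta\|x-x^s\|_1.\tag{3}$$

For a fixed signal, (2) gives $A=O(1)$ and $\eta=0$. We study two stronger requirements on a possibly random matrix $U$.

* **Uniform recovery.** With probability at least $1/2$, some decoder satisfies (3) for all $x$.
* **Support-level recovery.** For each fixed set $S$ of size $s$, with probability at least $1/2$, some decoder satisfies (3) for all $x$ with $\min_{i\in S}|x_i|>\max_{i\notin S}|x_i|$. The decoder may depend on both $U$ and $S$.

Uniform recovery implies support-level recovery. We prove three results, of which the second is the main one.

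**Result I: sparse signals.** If $\delta_{2s}\le\delta<1/\sqrt2$, HPM converges to the noise level at rate $(\sqrt2\delta)^{1/16}$, with fewer than $s$ false positives in every iterate. As $s\to\infty$, no schedule $(\lambda_t)$ guarantees a rate below $\sqrt2\delta$.

**Result II: an adversarial tail.** Let $A\ge1$ and $R=d/(nA^2)$. If $s\ge2^{14}$ and $R\ge2^{18}$, even support-level recovery requires

$$\eta\ge\frac1{64}\sqrt{\frac{\ln\min(s,R)}{n}}.$$

If $s\ge R^\alpha$ for a fixed $\alpha>0$ and $n\gtrsim s\ln(ed/s)$, HPM attains this bound uniformly, up to constant factors in $A$ and $\eta$ and a geometrically decaying optimization error. The logarithm is therefore needed even when there is no support to search for.

**Result III: small sparsity.** If $n$ is large, $2\le s\le n^{1/4}$ and $d\le n^{O(1)}$, support-level recovery is possible with $A=0$ and $\eta=O(\ln s/\sqrt n)$. Hence the dependence on $s$ cannot be removed from Result II.

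## 2 Related Work

**Uniform recovery.** Kashin (1977) and Garnaev and Gluskin (1984) showed that the optimal $\ell_2$ error for recovering a whole vector in the $\ell_1$ ball is of order $\min\{1,\sqrt{\ln(ed/n)/n}\}$; see also Foucart et al. (2010). Their lower bound supplies a kernel vector of large $\ell_2$ norm. It does not place that norm on $s$ coordinates, so it does not apply to (3). Cohen, Dahmen and DeVore (2009) showed that $\eta=0$ forces $n\gtrsim d/A^2$.

The closest earlier bound we know is that of Nelson, Nguyễn and Woodruff (2012), who build on an argument of Gluskin. They show that uniform $(1+\epsilon)$-approximate $\ell_1/\ell_1$ recovery needs $\Omega(s/\epsilon^2+s\ln(\epsilon d/s)/\epsilon)$ measurements. This applies to (3) with $A=0$ and $\eta=\epsilon/\sqrt s$. For (3) with $A$ a large constant, Corollary 1 replaces the sum by the tight product $s\epsilon^{-2}\ln d$ at polynomial sparsity. We make no new claim about $\ell_1/\ell_1$ recovery.

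One step of our proof is a weighted form of their least-squares construction of a kernel vector. Repeated reweighting under linear constraints is familiar from Lovett and Meka (2012) and Eldan (2013). The additional ingredient is a choice of step size that makes the steps almost free in the $\ell_1$ norm.

**Instance-level recovery.** For a fixed signal and a known set of $s$ coordinates, Price (2011) obtains an $\ell_2$ tail guarantee with constant $A$ from $O(s)$ measurements, with no logarithm. Result II shows that a logarithm appears when the tail is adversarial. Result III uses the polynomial matrices of DeVore (2007) as building blocks.

**RIP conditions and algorithms.** Cai and Zhang (2014) proved that $\delta_{2s}<1/\sqrt2$ suffices for $\ell_1$ minimization, matching examples of Davies and Gribonval (2009). Our example uses the same kind of rank-one perturbation of the identity. Zhang (2026) gives sharp thresholds for global minimizers of regularized problems. These results concern minimizers, whereas Result I concerns iteration (1), with one proximal step per value of $\lambda$. Controlling the support along a homotopy is the approach of Xiao and Zhang (2013) and Yang et al. (2014).

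## 3 Sparse Signal Recovery

### 3.1 Notations and Definitions

We write $\bar S$ for the complement of $S\subseteq[d]$, $v_S$ for $v$ with the entries outside $S$ set to zero, and $u_i$ for the $i$-th column of $U$. The letters $c,C,C_0$ denote positive absolute constants.

The RIP constant $\delta_k$ is the largest value of $\|U_{\mathcal T}^\top U_{\mathcal T}-I\|_2$ over column sets with $|\mathcal T|\le k$. Put $E=I-U^\top U$. If $\delta_{2s}\le\delta$, then

$$\|[Ev]_{\mathcal T}\|_2\le\delta\|v\|_2\qquad\text{whenever }\mathrm{supp}(v)\subseteq\mathcal T,\ |\mathcal T|\le2s.\tag{4}$$

### 3.2 Main Results

**Theorem 1.** Let $x_*$ be supported in $S$, where $|S|=s$, and let $y=Ux_*+e$. Assume $\delta_{2s}\le\delta$ with $0<\delta<1/\sqrt2$. Put

$$\rho=\sqrt2\delta,\qquad\gamma=\rho^{1/16},\qquad\Lambda=\|(U^\top e)^{2s}\|_2.$$

Suppose the positive numbers $\lambda_1,\dots,\lambda_T$ satisfy

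$$\lambda_1\ge\|U^\top y\|_\infty,\qquad\gamma\lambda_t\le\lambda_{t+1}\le\lambda_t,\qquad\sqrt s\,\lambda_T\ge\frac{2\Lambda}{1-\rho}.$$

Then for all $1\le t\le T$,

* $|\mathrm{supp}(x_{t+1})\setminus S|<s$, and
* $\|x_{t+1}-x_*\|_2\le6\sqrt s\,\lambda_t$.

**Theorem 2.** For every $s\ge1$ there is a number $c_s$ with $\sqrt2\,(1-\frac1{16s^2})\le c_s\le\sqrt2$ such that the following holds. For each $0<\delta\le1/c_s$, there are a matrix $U$ with $\delta_{2s}\le\delta$ and a nonzero $s$-sparse $x_*$ for which iteration (1) on $y=Ux_*$ satisfies

$$\|x_{t+1}-x_*\|_2\ge(c_s\delta)^t\,\|x_*\|_2/\sqrt2$$

for all $t\ge0$ and all choices of $\lambda_t\ge0$.

**Remark 1.** The best threshold on $\delta_{2s}$ valid for all $s$ is therefore exactly $1/\sqrt2$. The condition quoted in the introduction implies $\delta_{2s}<\sqrt2-1$.

### 3.3 Proof of Theorem 1

Set $x_0=0$ and $\lambda_0=\lambda_1$. Define

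$$h_t=x_t-x_*,\quad p_t=Eh_t+U^\top e,\quad F_t=\mathrm{supp}(x_t)\setminus S,\quad D_t=\|x_t-x_{t-1}\|_2.$$

Then $x_{t+1}=\mathrm{soft}_{\lambda_t}(x_*+p_t)$ for $t\ge0$, and $x_0=x_1=x_2=0$.

Let $\omega=1/\gamma-1$, so that $\lambda_{t-1}-\lambda_t\le\omega\lambda_t$. The AM–GM inequality gives $1-\rho=1-\gamma^{16}\ge16\gamma^{15/2}(1-\gamma)$. Hence

$$11\delta\omega\gamma^{-2}=\tfrac{11}{\sqrt2}\gamma^{13}(1-\gamma)<\tfrac12(1-\rho).\tag{5}$$

We prove by induction on $t\ge2$ that

$$|F_{t-2}\cup F_{t-1}\cup F_t|<s,\qquad D_t\le5\omega\sqrt s\,\lambda_{t-1}.\tag{6}$$

Both statements hold at $t=2$, and $D_1=0$. Assume they hold up to some $t\le T$.

**The support.** Suppose $|F_{t-1}\cup F_t\cup F_{t+1}|\ge s$. Choose a subset $F$ of this union with $|F|=s$ and $F\supseteq F_{t-1}\cup F_t$. Define a vector $q$ supported on $S\cup F$ by

$$q_i=\begin{cases}[p_{t-1}]_i,&i\in S\cup F_t,\\ [p_{t-2}]_i,&i\in F_{t-1}\setminus F_t,\\ [p_t]_i,&i\in F\setminus(F_{t-1}\cup F_t).\end{cases}$$

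Soft thresholding gives $|q_i|\ge\lambda_t+|[h_t]_i|$ on $F$, and $|[h_t]_i-q_i|\le\lambda_{t-1}$ on $S$. With $a^2=\|q_S\|_2^2+\|[h_t]_F\|_2^2$, we obtain

$$\|q\|_2^2\ge a^2+s\lambda_t^2,\qquad\|h_t\|_2\le a+\sqrt s\,\lambda_{t-1}\le\sqrt2\|q\|_2+\omega\sqrt s\,\lambda_t.$$

On the other hand,

$$q=[p_t]_{S\cup F}+[p_{t-1}-p_t]_{S\cup F_{t-1}\cup F_t}+[p_{t-2}-p_{t-1}]_{F_{t-1}\setminus F_t}.$$

Apply (4) to each term, using the set $S\cup F_{t-2}\cup F_{t-1}$ for the last. By (6),

$$\|q\|_2\le\delta\|h_t\|_2+\Lambda+\delta D_t+\delta D_{t-1}\le\rho\|q\|_2+\Lambda+11\delta\omega\gamma^{-2}\sqrt s\,\lambda_t.$$

Now (5) and the assumption on $\lambda_T$ give $\|q\|_2<\sqrt s\,\lambda_t$, a contradiction.

**The step length.** Soft thresholding is 1-Lipschitz in its argument and in its threshold. Applying (4) on $S\cup F_{t-1}\cup F_t\cup F_{t+1}$ gives

$$D_{t+1}\le\delta D_t+\sqrt{2s}\,\omega\lambda_t\le(5\delta/\gamma+\sqrt2)\,\omega\sqrt s\,\lambda_t\le5\omega\sqrt s\,\lambda_t,$$

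because $\delta/\gamma\le1/\sqrt2$. This completes the induction.

**The error.** For $1\le t\le T$, apply (4) on $S\cup F_t\cup F_{t+1}$:

$$\|h_{t+1}\|_2\le\delta\|h_t\|_2+\Lambda+\sqrt s\,\lambda_t\le\delta\|h_{t+1}\|_2+(5\delta\omega+\tfrac32)\sqrt s\,\lambda_t.$$

By (5), $5\delta\omega\le1/4$. Since $1.75/(1-\delta)<6$, the theorem follows. ∎

### 3.4 Proof of Theorem 2

Let $m=\lceil(1+\sqrt2)s\rceil$ and $\kappa=s/m$. Define

$$c_s=\frac{1+2\kappa-\kappa^2}{1+\kappa^2}=\sqrt2\cos\big(2\arctan\kappa-\tfrac\pi4\big).$$

The bounds on $c_s$ follow from $|\kappa-\tan(\pi/8)|\le(\sqrt2-1)^2/s$ and $\cos a\ge1-a^2/2$. In dimension $s+m$, put

$$z=(\mathbf1_s,\kappa\mathbf1_m),\qquad x_*=(\mathbf1_s,0),\qquad G=(1+\delta)I-\frac{2\delta}{s(1+\kappa^2)}zz^\top.$$

Since $\|z\|_2^2=s(1+\kappa)$, the smallest eigenvalue of $G$ is $1-c_s\delta\ge0$, with eigenvector $z$. Take $U=G^{1/2}$. Any $2s$ entries of $z$ have squared norm at most $s(1+\kappa^2)$, so $\delta_{2s}\le\delta$.

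By symmetry, $x_t=(a_t\mathbf1_s,b_t\mathbf1_m)$. Let $J_t=1-a_t-b_t=-z^\top(x_t-x_*)/s$, so $J_1=1$. Suppose $J_t\in[0,1]$. Since $Ez=c_s\delta z$, the two values $\hat a,\hat b$ before thresholding satisfy

$$\hat a+\hat b=1-c_s\delta J_t\ge0.$$

The map $\mathrm{soft}_\lambda$ is odd, nondecreasing and 1-Lipschitz. Therefore

$$a_{t+1}+b_{t+1}=\mathrm{soft}_{\lambda_t}(\hat a)-\mathrm{soft}_{\lambda_t}(-\hat b)\in[0,\hat a+\hat b].$$

Thus $c_s\delta J_t\le J_{t+1}\le1$. Finally, $\|x_{t+1}-x_*\|_2\ge sJ_{t+1}/\|z\|_2\ge J_{t+1}\sqrt{s/2}$. ∎

**Remark 2.** For an underdetermined example, take the direct sum with any wide matrix having $\delta_{2s}\le\delta$. The iterates stay zero on the added coordinates.

## 4 Nearly-Sparse Signal Recovery

### 4.1 Main Results

**Theorem 3.** Let $A\ge1$, $s\ge2^{14}$ and $R=d/(nA^2)\ge2^{18}$. If a random or deterministic $n\times d$ matrix permits support-level recovery with parameters $(A,\eta)$, then

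$$\eta\ge\frac1{64}\sqrt{\frac{\ln\min(s,R)}n}.$$

For the upper bound, run (1) for $T$ steps with $\lambda_t=2^{-(t-1)/32}\|U^\top y\|_\infty$. Among $x_2^s,\dots,x_{T+1}^s$, return a vector $\bar x$ with the smallest residual $\|y-U\bar x\|_2$. This requires no knowledge of the tail.

**Theorem 4.** Let $U$ have independent $N(0,1/n)$ entries, with $n\ge Cs\ln(ed/s)$. Let $A\ge1$ and $R=d/(nA^2)\ge1$. With probability at least $1-3e^{-cn}$, for all $x$ and $T$, the output on $y=Ux$ satisfies

$$\|\bar x-x^s\|_2\le C_0\left(A\|x-x^s\|_2+\sqrt{\frac{\ln(eR)}n}\,\|x-x^s\|_1+\sqrt s\,\lambda_T\right).$$

A minimizer of the residual over all $s$-sparse vectors satisfies the same bound without the last term.

**Corollary 1.** Fix $\alpha\in(0,1/2)$ and $A\ge\max(C_0,1)$. Let $d$ be sufficiently large, $0<\epsilon\le1$ and $d^\alpha\le s\le\epsilon^2d^{1-\alpha}$. For both uniform and support-level recovery, the least number of measurements achieving (3) with $\eta=\epsilon/\sqrt s$ is $\Theta(s\epsilon^{-2}\ln d)$.

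*Proof.* Theorem 4, with its parameter $A$ equal to 1, gives the upper bound. If $n\ge d^{1-\alpha/2}$, then $n\ge s\epsilon^{-2}d^{\alpha/2}$ and the lower bound holds. Otherwise $\min(s,R)\ge d^{\alpha/4}$ for large $d$, and Theorem 3 applies. ∎

**Theorem 5.** For every $B\ge1$ there is a constant $C_B$ with the following property. If $n\ge C_B$, $d\le n^B$ and $2\le s\le n^{1/4}$, then some random $0/1$ matrix with at most $n$ rows permits support-level recovery with $A=0$ and $\eta=C_B\ln s/\sqrt n$.

**Remark 3.** For $2n\le d\le n^B$ and $A=0$, a Gaussian matrix needs $\eta\gtrsim\sqrt{\ln(d/n)/n}$ even for one fixed coordinate, by the $\ell_1$ quotient property (Wojtaszczyk, 2010). Theorem 5 improves on this when $\ln s=o(\sqrt{\ln(d/n)})$.

### 4.2 Proof of Theorem 3

The proof rests on a statement about the kernel of an arbitrary matrix.

**Proposition 1.** Let $U\in\mathbb R^{n\times d}$, $1<Q\le s^{1/4}$ and $8sQ\le d$. For all but a fraction $32/\sqrt s$ of the sets $S$ of size $s$, there is a vector $h+r\in\ker U$ with

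$$\mathrm{supp}(h)\subseteq S,\qquad\|h\|_2\ge\frac18\sqrt{\frac{\ln Q}n},\qquad\|r\|_1\le2,\qquad\|r\|_2\le\frac Q{\sqrt d}.$$

We add entries to $h$ two at a time and compensate by reweighting $r$. To start from $r=0$ with nonzero weights, we use two copies of each column. Let $\mathcal I=[d]\times\{1,2\}$, and write $u_a=u_i$ when $a=(i,k)$. A vector $w\in\mathbb R^{\mathcal I}$ represents the tail $r(w)$ with entries $w_{(i,1)}+w_{(i,2)}$. The symbol $\circ$ denotes the entrywise product.

The first lemma supplies a direction and the second a step size. Both are proved in the appendix.

**Lemma 1.** If $\|w\|_1\ge1$, there is a set $\mathcal G\subseteq[d]$ with $|\mathcal G|\ge1/(8\|w\|_2^2)$ and the following property. For any distinct $j,j'\in\mathcal G$, there are a vector $v\in\{0,\pm1\}^d$ with support $\{j,j'\}$ and a vector $\beta\in\mathbb R^{\mathcal I}$ such that

$$\sum_aw_a\beta_au_a=\frac{Uv}{\sqrt{32n}},\qquad\sum_a|w_a|\beta_a=0,\qquad\sum_a|w_a|\beta_a^2\le1,\qquad\sum_aw_a^2\beta_a^2\le4\|w\|_2^2.$$

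**Lemma 2.** Suppose $\sum_a|w_a|\beta_a=0$ and $\sum_a|w_a|\beta_a^2\le1$. For any $0<\tau_0<\tau_1$ there is $\tau\in[\tau_0,\tau_1]$ such that, for both signs,

$$\|w\|_1\le\|w\circ(1\pm\tau\beta)\|_1\le\|w\|_1+\frac{\tau^2}{\ln(\tau_1/\tau_0)}.$$

*Proof of Proposition 1.* Choose $S$ uniformly at random and reveal its elements one at a time, in random order. Set

$$\theta=\tfrac14\ln Q\le\tfrac1{16}\ln s,\qquad\tau_1=\sqrt\theta,\qquad\tau_0=s^{-1/8}\sqrt\theta.$$

Start with $h=0$, $V=0$ and $w_{(i,1)}=-w_{(i,2)}=1/(2d)$. While $V<\theta$, perform the following round.

1. Take the set $\mathcal G$ of Lemma 1 for the current $w$. Reveal new elements of $S$ until two of them lie in $\mathcal G$. If $S$ runs out first, declare failure.
2. Take $v,\beta$ from Lemma 1 for these two elements, and $\tau$ from Lemma 2.
3. Choose $\sigma\in\{\pm1\}$ with $\sigma\sum_aw_a^2\beta_a\le0$, and update

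$$w\leftarrow w\circ(1+\sigma\tau\beta),\qquad h\leftarrow h-\frac{\sigma\tau v}{\sqrt{32n}},\qquad V\leftarrow V+\tau^2.$$

**Invariants.** Initially and after every round,

$$U(h+r(w))=0,\qquad\|h\|_2^2=\frac V{16n},\qquad1\le\|w\|_1\le1+\frac{8V}{\ln s},\qquad\|w\|_2^2\le\frac{e^{4V}}{2d}.\tag{7}$$

The first follows from the identity for $Uv$ in Lemma 1. The second holds because each round uses two new coordinates. The third is Lemma 2. For the fourth, the choice of $\sigma$ and the last inequality of Lemma 1 show that a round multiplies $\|w\|_2^2$ by at most $1+4\tau^2$.

**The output.** If the process does not fail, it ends with $\theta\le V<2\theta$. Take $r=r(w)$. By (7),

$$\|h\|_2^2\ge\frac{\ln Q}{64n},\qquad\|r\|_1\le1+\frac{16\theta}{\ln s}\le2,\qquad\|r\|_2^2\le2\|w\|_2^2\le\frac{Q^2}d.$$

**The failure probability.** At the start of a round $V<\theta$, so $|\mathcal G|\ge d/(4Q)$. At most $s\le d/(8Q)$ elements have been revealed. Conditionally on the past, each new element therefore lies in the current $\mathcal G$ with probability at least $1/(8Q)$.

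There are at most $\lceil\theta/\tau_0^2\rceil\le2s^{1/4}$ rounds, and so at most $4s^{1/4}$ successful draws. The expected number of draws is thus at most $32Qs^{1/4}\le32\sqrt s$. Failure requires $s$ draws, so Markov's inequality bounds its probability by $32/\sqrt s$. ∎

*Proof of Theorem 3.* Suppose a decoder works for a pair $(U,S)$, and let $z\in\ker U$. For $M>2\|z\|_\infty$, the signals $M\mathbf1_S$ and $M\mathbf1_S+z$ have their largest entries on $S$ and have the same measurements. Applied to the first signal, (3) forces the output $M\mathbf1_S$. Applied to the second, it then gives

$$\|z_S\|_2\le A\|z_{\bar S}\|_2+\eta\|z_{\bar S}\|_1.\tag{8}$$

In particular $s\le n$, since otherwise a nonzero kernel vector is supported on $S$.

By averaging, some realization of $U$ satisfies (8) for at least half of the sets $S$. Put $\ell=\ln\min(s,R)$ and $Q=e^{\ell/4}$. Then $8sQ\le8nR^{1/4}\le d$ and $32/\sqrt s\le1/4$. Hence some $S$ satisfies both (8) and the conclusion of Proposition 1.

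Substituting $z=h+r$ into (8) gives

$$2\eta\ge\|h\|_2-(A+1)\|r\|_2\ge\frac1{\sqrt n}\left(\frac{\sqrt\ell}{16}-2R^{-1/4}\right).$$

The assumptions on $s$ and $R$ imply $2R^{-1/4}<0.09<\sqrt\ell/32$, which completes the proof. ∎

**Remark 4.** For $s\le n$, the vector $h$ has at most $4s^{1/4}$ nonzero entries and $\|h\|_2^2\le\ln s/(128n)$. Hence $\|h+r\|_1\le3$. Taking $A=1$, we see that the Garnaev–Gluskin lower bound is already witnessed by the $s$ largest entries of a kernel vector, once $s\ge\max\{2^{14},(d/n)^\alpha\}$ and $d/n\ge2^{18}$.

### 4.3 Proof of Theorem 4

We use the following estimate, proved in the appendix.

**Lemma 3.** Under the assumptions of Theorem 4, with probability at least $1-e^{-4n}$, every $r\in\mathbb R^d$ satisfies

$$\|Ur\|_2\le7A\|r\|_2+7\sqrt{\ln(eR)/n}\,\|r\|_1.$$

For $n\ge Cs\ln(ed/s)$, we also have $\delta_{2s}\le1/2$ with probability at least $1-2e^{-cn}$ (Baraniuk et al., 2008). Assume both events.

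Apply Theorem 1 with $\delta=1/2$, $x_*=x^s$ and $e=U(x-x^s)$. Then $\gamma=2^{-1/32}$ and $\Lambda\le\sqrt{3/2}\,\|e\|_2$. Put $\lambda_*=2\Lambda/((1-\rho)\sqrt s)$.

If $\lambda_1>\lambda_*$, use the theorem up to the last $t\le T$ with $\lambda_t\ge\lambda_*$. Otherwise use it for one step with a threshold decreasing to $\lambda_*$ from above, which produces the same iterate $x_2=0$. In either case, some iterate is within

$$\Delta=6\sqrt s\,(\lambda_T+\lambda_*/\gamma)$$

of $x^s$. Its best $s$-term approximation is within $2\Delta$ of $x^s$, and so has residual at most $\|e\|_2+\sqrt6\,\Delta$. By the choice of $\bar x$ and the RIP,

$$\|\bar x-x^s\|_2\le\sqrt2\,\|U(\bar x-x^s)\|_2\le\sqrt2\,\big(2\|e\|_2+\sqrt6\,\Delta\big).$$

Lemma 3 bounds $\|e\|_2$ and gives the first claim. For the minimizer over all $s$-sparse vectors, the last display holds with $\Delta=0$. ∎

### 4.4 Proof of Theorem 5

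**The matrix.** Put $H=\lceil\log_2(32s)\rceil$, $M=\lceil\log_2(3sH)\rceil$ and $D=\lceil4B\rceil$. In each of $M$ independent repetitions, give every column an independent uniform label in $\{0,1\}^H$. A *cell of level $l$* consists of the columns whose labels have a given prefix of length $l$.

For $1\le l\le H$, put $N_l=\sqrt{n/(MH2^l)}$ and choose a prime $q_l\in[N_l/2,N_l]$. For large $n$, Bertrand's postulate provides such a prime, and $q_l\ge n^{1/4}$. We may therefore assign to the columns distinct polynomials $f_{l,i}$ over $\mathbb F_{q_l}$ of degree at most $D$.

For every repetition, level $l$, cell $K$ of that level and pair $(a,b)\in\mathbb F_{q_l}^2$, measure

$$\sum_{i\in K:\ f_{l,i}(a)=b}x_i.$$

There are at most $M\sum_l2^lq_l^2\le n$ rows.

Let $z\in\ker U$ and $j\in K$. Sum the rows $(a,f_{l,j}(a))$ over $a$. Distinct polynomials agree at no more than $D$ points, so

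$$|z_j|\le\frac D{q_l}\|z_K\|_1\le2D\sqrt{\frac{MH2^l}n}\,\|z_K\|_1.\tag{9}$$

**Few collisions.** Fix $S$. Call $(j_1,l_1),\dots,(j_k,l_k)$ *admissible* if the $j_i$ are distinct elements of $S$, $1\le l_1\le\dots\le l_k\le H$, and $\sum_i2^{-l_i}\le1/16$. In a given repetition, call position $i$ *covered* if $j_i$ lies in the level-$l_{i'}$ cell of $j_{i'}$ for some $i'<i$. Because the levels are nondecreasing, the level-$l_i$ cells of the uncovered $j_i$ are pairwise disjoint.

Given the earlier labels, a position is covered with probability at most $1/16$. Thus at least half of the $kM$ position–repetition pairs are covered with probability at most $2^{kM}16^{-kM/2}=2^{-kM}$. There are at most $(sH)^k$ admissible sequences of length $k$, and $\sum_{k\ge1}(sH2^{-M})^k\le1/2$. With probability at least $1/2$, every admissible sequence therefore has at least half of its pairs uncovered. Assume this event.

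**The kernel.** Let $z\in\ker U$ with $\|z_S\|_2=1$. List $S$ as $j_1,\dots,j_s$ in decreasing order of $|z_j|$. Let $l_i$ be the least integer with $2^{-l_i}\le(z_{j_i}^2+1/s)/32$. Every prefix of this sequence is admissible, and $2^{l_i}z_{j_i}^2\le64$.

Let $m_i$ count the repetitions in which position $i$ is uncovered. Then $\sum_{i\le k}m_i\ge kM/2$ for every $k$. Summation by parts gives $\sum_im_iz_{j_i}^2\ge M/2$. In some repetition, the uncovered positions therefore carry squared norm at least $1/2$.

Multiply (9) by $|z_{j_i}|$ and sum over these positions. Their cells are disjoint, so $1/2\le16D\sqrt{MH/n}\,\|z\|_1$. By homogeneity, every kernel vector satisfies

$$\|z_S\|_2\le\eta_0\|z\|_1,\qquad\eta_0=32D\sqrt{MH/n}.$$

For $n\ge C_B$ we have $\eta_0\sqrt s\le1/2$, and hence $\|z_S\|_2\le2\eta_0\|z_{\bar S}\|_1$.

**The decoder.** Choose $\hat x$ minimizing $\|\hat x_{\bar S}\|_1$ subject to $U\hat x=Ux$, and return $\hat x_S$. The kernel vector $z=\hat x-x$ has $\|z_{\bar S}\|_1\le2\|x_{\bar S}\|_1$. This gives (3) with $A=0$ and $\eta=4\eta_0\le C_B\ln s/\sqrt n$. ∎

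## 5 Conclusions

At polynomial sparsity, and with enough measurements for sparse recovery, we have determined up to constants the $\ell_1$ term that an adversarial tail adds to guarantee (2). HPM with a Gaussian matrix attains it. A different matrix, a different decoder or knowledge of the support can improve only the constants. For exactly sparse signals, the threshold of HPM in terms of $\delta_{2s}$ is $1/\sqrt2$.

Some questions are not settled here. For $s=R^{o(1)}$, our bounds for uniform recovery do not match. For support-level recovery with small $s$, a factor $\sqrt{\ln s}$ separates Theorems 3 and 5. The best rate of HPM valid for all $s$ is located only between $\sqrt2\delta$ and $(\sqrt2\delta)^{1/16}$.

## Appendix A. Proof of Lemma 1

Put $m=\|w\|_1$ and $\mathcal L=\{a:0<|w_a|\le4\|w\|_2^2/m\}$. The entries outside $\mathcal L$ have $\ell_1$ mass at most $m/4$. For $a\in\mathcal L$, define

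$$g_a=\big(\mathrm{sign}(w_a)u_a,\ 1\big)\in\mathbb R^{n+1},\qquad\Sigma=\sum_{a\in\mathcal L}|w_a|g_ag_a^\top.$$

With $\Sigma^+$ the pseudoinverse,

$$\sum_{a\in\mathcal L}|w_a|\,g_a^\top\Sigma^+g_a=\mathrm{rank}\,\Sigma\le2n.$$

The indices with $g_a^\top\Sigma^+g_a>8n/m$ thus have mass at most $m/4$. Call the other indices of $\mathcal L$ *good*. They have mass at least $m/2\ge1/2$, so by Cauchy–Schwarz there are at least $1/(4\|w\|_2^2)$ of them. Let $\mathcal G$ be the set of columns with a good copy. It has the required size.

Given distinct $j,j'\in\mathcal G$, choose good copies $b,b'$ and put $g=g_b-g_{b'}$. Then $g=(Uv,0)$ for a sign vector $v$ supported on $\{j,j'\}$. The vector $g$ lies in the range of $\Sigma$, and $g^\top\Sigma^+g\le32n$.

Set $\beta_a=g_a^\top\Sigma^+g/\sqrt{32n}$ on $\mathcal L$ and $\beta_a=0$ elsewhere. Then

$$\sum_{a\in\mathcal L}|w_a|\beta_ag_a=\frac g{\sqrt{32n}},\qquad\sum_a|w_a|\beta_a^2=\frac{g^\top\Sigma^+g}{32n}\le1.$$

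These give the first three claims. The fourth follows because $|w_a|\le4\|w\|_2^2$ on $\mathcal L$. ∎

## Appendix B. Proof of Lemma 2

For real $b$, we have $1+b\le|1+b|\le1+b+2(|b|-1)_+$. Since $\sum_a|w_a|\beta_a=0$,

$$0\le\|w\circ(1\pm\tau\beta)\|_1-\|w\|_1\le\psi(\tau):=2\sum_a|w_a|(\tau|\beta_a|-1)_+.$$

For $b\ge0$, direct integration gives $\int_0^\infty(\tau b-1)_+\tau^{-3}\,d\tau=b^2/2$. Therefore

$$\int_{\tau_0}^{\tau_1}\frac{\psi(\tau)}{\tau^2}\,\frac{d\tau}\tau\le\sum_a|w_a|\beta_a^2\le1.$$

Some $\tau\in[\tau_0,\tau_1]$ must have $\psi(\tau)/\tau^2\le1/\ln(\tau_1/\tau_0)$. ∎

## Appendix C. Proof of Lemma 3

Put $L=\ln(eR)$ and $k=\lceil nA^2/L\rceil\le d$. Since $L\le\ln(ed)\le n$, we have $k\le2nA^2/L$. Also $\ln(ed/k)\le L+\ln L\le2L$. Hence $\binom dk\le e^{4nA^2}$.

For a fixed set $\mathcal T$ of $k$ columns, the Gaussian norm bound of Davidson and Szarek (2001) states that

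$$\Pr\big(\|U_{\mathcal T}\|_2>1+\sqrt{k/n}+u\big)\le e^{-nu^2/2}.$$

Take $u=4A$ and apply a union bound. With probability at least $1-e^{-4n}$, all these submatrices have norm at most $7A$.

Split $r$ into consecutive blocks $r^{(1)},r^{(2)},\dots$ of $k$ entries in decreasing order of magnitude. For $i\ge2$, $\|r^{(i)}\|_2\le\|r^{(i-1)}\|_1/\sqrt k$. Thus

$$\|Ur\|_2\le7A\big(\|r\|_2+\|r\|_1/\sqrt k\big),$$

and $A/\sqrt k\le\sqrt{L/n}$. ∎
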